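# DC power grids with constant-power loads: Two-load sections determine the feasible power demands, with a sharp error bound independent of grid size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the set of feasible power demands of a DC power grid can be seen by varying only two constant-power loads at a time. Lines are resistive, demands may have either sign, and there are no voltage or current limits.

We prove that if the two-load sections of two grids agree up to a factor $\alpha$ in each demand, then their entire feasible sets agree up to the factor $\alpha^2+\sqrt{\alpha^4-1}$, whatever their size and topology. No smaller factor holds for all sizes, even if all sections with $o(n)$ of the $n$ loads are compared. The proof rests on a sharp perturbation bound for element-wise errors in the impedance matrix. For nonnegative demands, we show that a small relative distance between two feasible sets equals, up to absolute constants, the relative distance between the linearized voltage drops. Finally, for each fixed factor below $5/4$, there are grids whose nonnegative feasible demands cannot be reproduced within that factor by a network with $o(n^2/\log n)$ lines.

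## I. Introduction

A DC power grid can supply constant-power loads at steady state only if their demands lie in the set $\mathcal F$ of feasible power demands. Jeeninga, De Persis and van der Schaft [1], [2] described $\mathcal F$ completely for demands of arbitrary sign. They identified its supporting half-spaces and matched its points with the long-term voltage semi-stable operating points. Convexity of $\mathcal F$ goes back to [3], and an LMI test for infeasibility to [4].

The paper [1] illustrates $\mathcal F$ with plots for two loads. Such plots can be made for any grid, by keeping two loads active and setting all other demands to zero. Suppose that all these plots look almost the same for two grids. Can the grids then supply almost the same demands when all loads are active?

There are reasons for doubt. Voltage collapse is a collective phenomenon, and the errors of $\binom n2$ pairs might accumulate. Moreover, when some loads generate power, a voltage can be a small difference between a large rise and a large drop. We show that the answer is nevertheless positive, and we determine the worst case exactly.

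The closest earlier work treats related but different questions. The papers [5], [6] give sufficient conditions for feasibility in terms of the impedance matrix, and [7] refines such a condition for demands of both signs. The paper [8] shows that strengthening a line can destroy feasibility, and gives sufficient conditions for feasibility under uncertain parameters. These conditions certify subsets of $\mathcal F$. We compare the exact feasible sets of two grids, up to and including their boundaries.

### Contribution

Two sets of demands are called *$t$-close* if each point of either set can be moved into the other by multiplying its elements by factors in $[1/t,t]$. We write

$$\tau(\alpha):=\alpha^2+\sqrt{\alpha^4-1},\qquad \alpha\ge1 .$$

Our results, all for the model of [1], are the following.

**M1.** If the impedance matrices of two grids agree element-wise up to a factor $\alpha$, and their open-circuit voltages up to $\sqrt\alpha$, then their feasible sets are $\tau(\alpha)$-close. This factor is optimal (Theorem 3.2).

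**M2.** If all two-load sections of two feasible sets are $\alpha$-close, then the sets are $\tau(\alpha)$-close (Theorem 3.3).

**M3.** No smaller factor in **M2** holds for all $n$, even if all sections with $o(n)$ loads are $\alpha$-close (Theorem 3.4).

**M4.** For nonnegative demands, the best closeness factor lies between $1+\eta/32$ and $(1-\eta)^{-2}$. Here $\eta$ is the largest relative difference between the linearized voltage drops of the two grids (Theorem 3.6).

**M5.** For each $t<5/4$ there are grids whose nonnegative feasible demands are $t$-close only to those of networks with $\Omega(n^2/\log n)$ lines, even if auxiliary nodes are allowed (Theorem 3.7).

Since $\tau(1+\varepsilon)=1+2\sqrt\varepsilon+O(\varepsilon)$, passing from pairs to the whole grid costs a square root. A two-load error of 1% can grow to about 22%, and no further.

To our knowledge **M1**–**M5** are new, but several ingredients are not. Regarding **M1**, the Cauchy–Schwarz step in Lemma 3.1 expresses the concavity of DC power flow in the squared voltages, which underlies the convex relaxation in [9]. Regarding **M2**, Lemma 2.7 is a form of the classical maximum-efficiency formula for a two-port. Regarding **M4**, the linearized voltage drops are the quantities used in the sufficient condition of [5]. Regarding **M5**, counting arguments are standard in sparsification lower bounds, e.g., [10]. A lower bound for a different problem, with nonlinear resistors and three terminals, appears in [11].

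### Organization

Section II states the comparison problem and solves the case of two loads. Section III establishes **M1**–**M5**, and Section IV concludes. The constructions for **M3** and **M5** are in the Appendix.

### Notation and matrix definitions

We write $[x]$ for the diagonal matrix with diagonal $x$, $\mathbb 1$ for the all-ones vector, and $e_i$ for the unit vectors. Inequalities between vectors or matrices are element-wise, as are quotients and powers of vectors. We let $x^\pm:=\max(\pm x,0)$. An *M-matrix* has nonpositive off-diagonal elements and eigenvalues with nonnegative real part. A prime marks the objects of a second grid.

## II. The comparison problem

A *network* is a connected resistive circuit with $n$ load nodes and at least one source node. Sources have fixed positive voltages. Let $Y$ be the load block of the Kirchhoff matrix, and let $\mathcal I^*$ be the currents that the sources inject into the loads when all load voltages are zero. We keep the standing assumption of [1].

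**Assumption 2.1.** The subgraph induced by the loads is connected.

Then $Y$ is a symmetric, irreducible, nonsingular M-matrix, and $\mathcal I^*$ is nonnegative and nonzero. For any $Y$ and $\mathcal I^*$ with these properties we call

$$(Z,V^*):=(Y^{-1},\,Y^{-1}\mathcal I^*)$$

a *grid*. Its impedance matrix $Z$ and open-circuit voltages $V^*$ are positive.

### A. Feasible power demands and their sections

At voltages $V$ the loads draw the currents $x=Y(V^*-V)$, so that

$$V=V^*-Zx,\qquad P_c(V):=[V]x=[V](\mathcal I^*-YV). \tag{1}$$

A vector $V>0$ with $P_c(V)=P$ is an *operating point* of the demand $P$. The set $\mathcal F$ consists of the demands that have an operating point, and $\mathcal F_+$ is its nonnegative part.

For $d>0$, the *rescaled* grid $([d]Z[d],[d]V^*)$ has the same set $\mathcal F$, as is seen by replacing $(V,x)$ with $([d]V,[d]^{-1}x)$. The choice $d=1/V^*$ gives the per-unit grid $(R,\mathbb 1)$, where

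$$R:=[V^*]^{-1}Z[V^*]^{-1}.$$

Since $R^{-1}\mathbb 1=[V^*]\mathcal I^*\ge0$, this is the grid of a network with one source at unit voltage. Hence the results of [1] apply to every grid. The maximum principle for this network gives

$$0<R_{ij}\le R_{jj}. \tag{2}$$

An operating point is *long-term voltage semi-stable* if $[V]Y-[x]$ is an M-matrix [1, Cor. 3.4].

**Proposition 2.2** ([1, Thms. 3.17, 3.18 and Cors. 3.20, 3.21]).

1. The set $\mathcal F$ is closed and convex, and equals $P_c(\mathbb R^n)$.
2. Each $P\in\mathcal F$ has exactly one semi-stable operating point.
3. The matrix $[V]Y-[x]$ at this point is singular if and only if $P\in\partial\mathcal F$. In particular, $0\in\operatorname{int}(\mathcal F)$.

We also need a version of [2, Lem. 4.1] that keeps track of voltages.

**Lemma 2.3.** If $V>0$ and $\tilde P\le P_c(V)$, then $\tilde P$ has an operating point $\tilde V\ge V$.

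*Proof.* The set $\{W\ge V\mid P_c(W)\ge\tilde P\}$ contains $V$. It is compact, because $\mathbb 1^\top P_c(W)=W^\top\mathcal I^*-W^\top YW\to-\infty$ as $\|W\|\to\infty$. Let $\tilde V$ maximize $\mathbb 1^\top W$ over this set. Raising $\tilde V_i$ does not decrease $P_c(\tilde V)_j$ for $j\ne i$. A strict inequality $P_c(\tilde V)_i>\tilde P_i$ would therefore contradict maximality. □

For a nonempty set $K$ of loads, the *section* $\mathcal F_K\subseteq\mathbb R^K$ consists of the feasible demands that vanish outside $K$. At an operating point, a load without demand draws no current. Thus $\mathcal F_K$ is the feasible set obtained by restricting $Z$ and $V^*$ to $K$. This restriction is the Kron reduction [12], and is again a grid.

### B. Relative closeness of feasible sets

**Definition 2.4.** Let $t\ge1$. Vectors $P,P'$ are *$t$-close* if $P_i'=\theta_iP_i$ with $\theta_i\in[1/t,t]$ for all $i$. Two sets are *$t$-close* if every point of each is $t$-close to a point of the other.

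The least vector that is $t$-close to $P$ is

$$S_t(P):=t^{-1}P^+-tP^-.$$

By Lemma 2.3, the sets $\mathcal F$ and $\mathcal F'$ are $t$-close if and only if

$$S_t(\mathcal F)\subseteq\mathcal F'\quad\text{and}\quad S_t(\mathcal F')\subseteq\mathcal F. \tag{3}$$

That is, each grid can serve the feasible demands of the other after consumption is divided by $t$ and generation is multiplied by $t$. Closeness factors multiply along a chain of sets.

**Problem 2.5.** Suppose that $\mathcal F_K$ and $\mathcal F'_K$ are $\alpha$-close whenever $|K|=2$. Is there a factor $t$, depending only on $\alpha$, such that $\mathcal F$ and $\mathcal F'$ are $t$-close? If so, what is the smallest one?

### C. The case of two loads

**Definition 2.6.** The *capacity* of load $i$ and the *coupling* of loads $i\ne j$ are

$$c_i:=\frac{(V_i^*)^2}{4Z_{ii}},\qquad \rho_{ij}:=\frac{Z_{ij}}{\sqrt{Z_{ii}Z_{jj}}}\in(0,1).$$

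We define $g_{ij}\in(0,1)$ by $g_{ij}+1/g_{ij}=2/\rho_{ij}$.

These numbers are invariant under rescaling. Rescaling with $d_i=Z_{ii}^{-1/2}$ brings a grid into the form

$$Z_{ii}=1,\qquad Z_{ij}=\rho_{ij},\qquad V_i^*=2\sqrt{c_i}. \tag{4}$$

The next lemma identifies $g_{ij}^2$ as the best efficiency at which large amounts of power can be sent from $j$ to $i$.

**Lemma 2.7.** We have $pe_i\in\mathcal F$ if and only if $p\le c_i$. The ray $\{s(\gamma e_i-e_j)\mid s\ge0\}$ lies in $\mathcal F$ if and only if $\gamma\le g_{ij}^2$.

*Proof.* Assume (4), and write $\rho=\rho_{ij}$ and $g=g_{ij}$. The first claim holds because $a(V_i^*-a)$ has range $(-\infty,c_i]$. The currents $x=ae_i-be_j$ give

$$P_i=a(V_i^*-a+\rho b),\qquad P_j=-b(V_j^*-\rho a+b).$$

Since $\rho(1+g^2)=2g$,

$$P_i+g^2P_j=aV_i^*-g^2bV_j^*-(a-gb)^2. \tag{5}$$

Take $a=gb$ and let $b\to\infty$. Then $P/b^2\to(1-\rho g)(g^2e_i-e_j)$, where $1-\rho g>0$. As $\mathcal F$ is closed, convex and contains $0$, it contains the ray with $\gamma=g^2$. Lemma 2.3 covers smaller $\gamma$.

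Conversely, suppose that $s(\gamma e_i-e_j)$ is feasible for all $s\ge0$. Its currents satisfy $x^\top Zx=x^\top V^*+s(1-\gamma)$, so $\|x\|=O(\sqrt s)$ as $s\to\infty$. Now (5) gives $s(\gamma-g^2)\le O(\sqrt s)$, and hence $\gamma\le g^2$. □

**Corollary 2.8.** If $\mathcal F_{\{i,j\}}$ and $\mathcal F'_{\{i,j\}}$ are $t$-close, then $c_i'/c_i$, $g'_{ij}/g_{ij}$ and $\rho'_{ij}/\rho_{ij}$ lie in $[1/t,t]$.

*Proof.* The map $S_t$ sends $c_ie_i$ to $c_ie_i/t$, and the ray with slope $\gamma>0$ onto the ray with slope $\gamma/t^2$. The first two claims follow from (3) and Lemma 2.7. Changing $g$ by a factor of at most $t$ changes $g+1/g$ by a factor of at most $t$, which gives the third. □

**Example 2.9** (Two strongly coupled loads). Let $V^*=V^{*\prime}=\mathbb 1$, $0<r<1$, and

$$Z=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad Z'=\begin{pmatrix}\alpha&r/\alpha\\ r/\alpha&\alpha\end{pmatrix}.$$

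These matrices agree element-wise up to the factor $\alpha$. If $\mathcal F$ and $\mathcal F'$ are $t$-close, then $t\ge g_{12}/g_{12}'$. As $r\to1$ we have $g_{12}\to1$ and $g'_{12}+1/g'_{12}\to2\alpha^2$, so this lower bound tends to $\tau(\alpha)$. □

## III. A comparison framework for feasible power demands

Section III-A bounds the cancellation between voltage rises and drops. Section III-B deduces that no grid is more sensitive than Example 2.9, and Section III-C solves Problem 2.5. Sections III-D and III-E concern nonnegative demands.

### A. Curtailment limits cancellation

Split the currents as $x=a-b$ with $a=x^+$ and $b=x^-$. The voltage is then the difference of $V^*+Zb$ and $Za$. If these terms nearly cancel, a small relative error in $Z$ causes a large relative error in the voltage. The following lemma shows that curtailing consumption limits the cancellation at every node, by an amount that does not depend on the grid.

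**Lemma 3.1.** Let $V$ be an operating point of $P$, and let $0<\theta<1$. The demand $\tilde P:=(1-\theta)P^+-P^-$ has an operating point $\tilde V\ge V$ whose generated currents $b:=P^-/\tilde V$ satisfy

$$\tilde V\ge\theta\,(V^*+Zb). \tag{6}$$

*Proof.* Lemma 2.3 provides $\tilde V\ge V$. Define

$$X:=\big(\tilde V^2-(1-\theta)V^2\big)^{1/2},$$

so that $0<X\le\tilde V$. The planar vector $(\sqrt{1-\theta}\,V_i,\,X_i)$ has length $\tilde V_i$, and $(\sqrt{1-\theta},\sqrt\theta)$ has length one. The Cauchy–Schwarz inequality gives

$$\tilde V_i\tilde V_j\ge(1-\theta)V_iV_j+X_iX_j,\qquad \tilde V_i\ge(1-\theta)V_i+\sqrt\theta X_i,$$

and the first inequality is an equality for $i=j$. We substitute these into $\tilde P_i=\mathcal I_i^*\tilde V_i-\sum_jY_{ij}\tilde V_i\tilde V_j$. Since $\mathcal I^*\ge0$ and $Y_{ij}\le0$ for $i\ne j$, we obtain

$$\tilde P\ge(1-\theta)P+[X]\big(\sqrt\theta\,\mathcal I^*-YX\big).$$

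Now $\tilde P-(1-\theta)P=-\theta P^-$, and therefore

$$YX\ge\sqrt\theta\,\mathcal I^*+\theta P^-/X\ge\theta(\mathcal I^*+b).$$

Multiplying by the positive matrix $Z$ yields $\tilde V\ge X\ge\theta(V^*+Zb)$. □

### B. A sharp perturbation bound

**Theorem 3.2 (M1).** Let $\alpha\ge1$, and let two grids satisfy

$$\alpha^{-1}Z\le Z'\le\alpha Z,\qquad \alpha^{-1/2}V^*\le V^{*\prime}\le\alpha^{1/2}V^*. \tag{7}$$

Then $\mathcal F$ and $\mathcal F'$ are $\tau(\alpha)$-close. More precisely, if $V$ is an operating point of $P$ in the first grid, then $S_{\tau(\alpha)}(P)$ has an operating point in the second grid that is at least $\alpha^{-1/2}V$. The factor $\tau(\alpha)$ cannot be decreased, even for $n=2$.

*Proof.* The case $\alpha=1$ is trivial. For $\alpha>1$, put $t:=\tau(\alpha)$ and $\theta:=1-\alpha^2/t\in(0,1)$. From $(t-\alpha^2)^2=\alpha^4-1$ we obtain

$$\frac{\alpha^4-1}{\theta}+1=t(t-\alpha^2)+1=\alpha^2t. \tag{8}$$

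Take $\tilde V$ and $b$ from Lemma 3.1. Put $a:=(1-\theta)P^+/\tilde V$ and $E:=V^*+Zb$. Then $\tilde V=E-Za$, and $E\le\tilde V/\theta$ by (6).

In the second grid we draw the currents

$$x':=\alpha^{-3/2}a-\alpha^{1/2}b,$$

which give the voltages $V'=V^{*\prime}-Z'x'$. By (7),

$$V'\ge\alpha^{-1/2}(V^*+Zb-Za)=\alpha^{-1/2}\tilde V>0.$$

In the other direction, (7) and (8) give

$$V'\le\alpha^{3/2}E-\alpha^{-5/2}Za=\alpha^{-5/2}\big((\alpha^4-1)E+\tilde V\big)\le\alpha^{-1/2}\,t\,\tilde V.$$

We use the lower bound at the consuming loads and the upper bound at the generating loads:

$$[V']x'\ge\alpha^{-2}[\tilde V]a-t[\tilde V]b=\alpha^{-2}(1-\theta)P^+-tP^-=S_t(P).$$

By Lemma 2.3, $S_t(P)$ has an operating point in the second grid that is at least $V'\ge\alpha^{-1/2}V$. Since (7) is symmetric in the two grids, (3) follows. Example 2.9 shows optimality. □

The two grids need not have the same topology. Thus one feasibility test for a nominal grid certifies $S_{\tau(\alpha)}(P)$ for every grid within the tolerances (7).

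### C. From two loads to all loads

**Theorem 3.3 (M2).** Consider two grids with $n\ge2$ loads. If $\mathcal F_K$ and $\mathcal F'_K$ are $\alpha$-close for all $K$ with $|K|=2$, then $\mathcal F$ and $\mathcal F'$ are $\tau(\alpha)$-close. If $\alpha=1$, the grids are rescalings of each other.

*Proof.* Rescale both grids to the form (4). Corollary 2.8 shows that (7) holds, so Theorem 3.2 applies. For $\alpha=1$ the rescaled grids coincide. □

The proof uses only the axis intercepts and asymptotic slopes of the sections. One might expect a better bound from their full shape, or from sections with more loads. The next theorem rules this out, and completes the solution of Problem 2.5.

**Theorem 3.4 (M3).** Let $\alpha>1$ and $1\le t<\tau(\alpha)$. There is a $\kappa>0$ such that, for all sufficiently large even $n$, there are two grids with $n$ loads for which

1. $\mathcal F_K$ and $\mathcal F'_K$ are $\alpha$-close whenever $|K|\le\kappa n$;
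2. $\mathcal F$ and $\mathcal F'$ are not $t$-close.

The proof is in Appendix A. It uses two large groups of weakly coupled loads, which together behave like the two strongly coupled loads of Example 2.9.

**Remark 3.5.** The two-load sections must include generation, even if only $\mathcal F_+$ is of interest. Consider the grid with $Z=(1-r)I+r\mathbb 1\mathbb 1^\top$ and $V^*=\mathbb 1$, where $0<r<1$. The nonnegative part of each two-load section contains $[0,\frac1{4(1+r)}]^2$ and lies in $[0,\frac14]^2$. The largest uniform demand on all loads is $\frac1{4(1+(n-1)r)}\mathbb 1$ by [1, Lem. 2.17]. Now compare $r=1/n$ with $r=M/n$ and let $n\to\infty$. The closeness factor of the nonnegative two-load sections tends to one. The ratio of the largest uniform demands tends to $(1+M)/2$, which is arbitrarily large.

### D. Nonnegative power demands

We next determine what an approximate knowledge of $\mathcal F_+$ says about a grid. For small demands $P$, the per-unit voltage drops are $RP$ to first order. We measure the difference between the linearizations of two grids by

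$$\eta:=\max_{x\ge0,\ x\ne0}\ \frac{\|(R'-R)x\|_\infty}{\max\{\|Rx\|_\infty,\|R'x\|_\infty\}}. \tag{9}$$

Since $Rx$ and $R'x$ are positive, $\eta<1$. The following theorem shows that two grids collapse at nearly the same nonnegative demands if and only if they respond nearly alike to light loads.

**Theorem 3.6 (M4).** For any two grids with $n$ loads, $\mathcal F_+$ and $\mathcal F'_+$ are $(1-\eta)^{-2}$-close. Conversely, if they are $t$-close, then $t\ge1+\eta/32$.

*Proof.* We work with the per-unit grids.

*Upper bound.* Let $P=[V]x\in\mathcal F_+$, with $x\ge0$ and $V=\mathbb 1-Rx>0$. The number $\mu:=\max\{\|Rx\|_\infty,\|R'x\|_\infty\}$ satisfies $\mu\le1+\eta\mu$. Hence $R'x\le Rx+\frac{\eta}{1-\eta}\mathbb 1$. In the second grid, the currents $(1-\eta)x$ therefore give voltages of at least $(1-\eta)V$. By Lemma 2.3, $(1-\eta)^2P\in\mathcal F'$. The other inclusion follows by symmetry.

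*Lower bound.* Suppose that the sets are $t$-close with $1\le t<1+\eta/32$, and put $D:=R'-R$. After interchanging the grids if necessary, there are $y\ge0$ and an index $k$ with

$$Ry\le\tfrac1{10}\mathbb 1,\qquad R'y\le\tfrac1{10}\mathbb 1,\qquad (Dy)_k\ge\tfrac{\eta}{10}.$$

Setting $y_j$ to zero whenever $D_{kj}<0$ preserves these inequalities. We may thus assume that $D_{jk}\ge0$ whenever $y_j>0$. By (9), $Dy\ge-\frac\eta{10}\mathbb 1$.

We first construct a boundary point of $\mathcal F'$. Let $\delta:=3\eta/8$, and consider

$$x':=\xi e_k+(1-\delta)y,\qquad V':=\mathbb 1-R'x',\qquad 0\le\xi\le\frac1{2R'_{kk}}.$$

By (2), $\frac25\mathbb 1\le V'\le\mathbb 1$. At $\xi=0$, the nonnegative matrix $R'[x'/V']$ has row sums at most $\frac14$. At the other endpoint, its $k$th diagonal element is at least one. We can therefore fix $\xi>0$ at which its spectral radius is one. Its diagonal elements are then at most one, so

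$$\xi R'_{kk}\le V'_k. \tag{10}$$

Moreover, $(R')^{-1}-[x'/V']$ is positive semi-definite and singular. Thus $[V'](R')^{-1}-[x']$ is a singular M-matrix, and $P':=[V']x'\in\partial\mathcal F'$ by Proposition 2.2.

In the first grid we draw the currents $x:=\xi e_k+y\ge x'$. They give the feasible demand $P:=[V]x$, where

$$V=V'+\xi De_k+Dy-\delta R'y.$$

For $j\ne k$ with $y_j>0$ we have $V_j\ge V_j'-(\eta+\delta)/10\ge(1-11\eta/32)V_j'$. Hence

$$\frac{P_j}{P_j'}\ge\frac{1-11\eta/32}{1-12\eta/32}\ge1+\frac\eta{32}.$$

For load $k$, comparing the capacities gives $R_{kk}\le tR'_{kk}$. By (10), $\xi D_{kk}\ge-(t-1)V_k'$, and so

$$V_k\ge(2-t)V_k'+\frac{\eta-\delta}{10}\ge\Big(2-t+\frac\eta{16}\Big)V_k'\ge\Big(1+\frac\eta{32}\Big)V_k'.$$

All other elements of $P$ and $P'$ vanish. Thus $P\ge(1+\eta/32)P'\ge0$. Closeness and Lemma 2.3 now give $\theta P'\in\mathcal F'$ for $\theta:=(1+\eta/32)/t>1$. Since $\mathcal F'$ is convex and has $0$ in its interior, $P'$ is an interior point. This is a contradiction. □

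### E. A lower bound for sparse equivalents

Every circuit on $n$ nodes has a reweighted subcircuit with $O(n/\varepsilon^2)$ lines whose dissipated power is correct up to a factor $1+\varepsilon$ at all voltages [13]. No such statement holds for feasibility.

Call a network a *$t$-equivalent* of a grid with $n$ loads if its loads include $K=\{1,\dots,n\}$ and the nonnegative part of its section on $K$ is $t$-close to $\mathcal F_+$. The equivalent may have any topology allowed by Assumption 2.1, any sources, and any number of auxiliary nodes without demand.

**Theorem 3.7 (M5).** For each $1\le t<5/4$ there is a $c>0$ with the following property. For all sufficiently large even $n$, there is a network with $n$ loads and one source all of whose $t$-equivalents have at least $cn^2/\log n$ lines.

The proof is in Appendix B. For a network with one source, $\binom{n+1}2$ lines always suffice, so the bound is optimal up to the logarithmic factor.

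## IV. Conclusion

For DC grids without voltage or current limits, we have shown that the two-load sections determine the feasible power demands with the exact worst-case factor $\alpha^2+\sqrt{\alpha^4-1}$. The same factor governs element-wise errors in the impedance matrix. For nonnegative demands, the feasible set and the linearized voltage drops determine each other with comparable relative accuracy, and accurate sparse equivalents need not exist.

We do not claim that the constants $1/32$ and $5/4$ are optimal. It also remains open how much can be inferred from two-load tests that are confined to a prescribed voltage band.

## Appendix

### A. Proofs concerning Section III-C

*Proof of Theorem 3.4.* Choose $\beta\in(1,\alpha)$ with $\tau(\beta)>t$. Let $n=2N$ and $r=M/N$, where the constant $M$ is fixed below and $N>\beta M$. Split the loads into two halves. Both grids have open-circuit voltages $\mathbb 1$ and impedance matrices with unit diagonal. For $i\ne j$ we set

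$$Z_{ij}=r,\qquad Z'_{ij}=\begin{cases}\beta r&\text{if $i,j$ lie in the same half},\\ r/\beta&\text{otherwise.}\end{cases}$$

Both are grids, since they are Kron reductions of trees. For $Z$, join a unit source to a hub by the resistance $r$, and the hub to each load by $1-r$. For $Z'$, join the source to a hub by $r/\beta$, the hub to two further hubs by $\beta r-r/\beta$, and each of these to the loads of one half by $1-\beta r$.

*The sets are not $t$-close.* Let a feasible demand be constant on each half. By uniqueness (Proposition 2.2), its semi-stable operating point is also constant on each half. Such demands therefore form the feasible sets of the two-load grids with open-circuit voltages $\mathbb 1$ and impedance matrices

$$\begin{pmatrix}1-r+M&M\\ M&1-r+M\end{pmatrix},\qquad \begin{pmatrix}1-\beta r+\beta M&M/\beta\\ M/\beta&1-\beta r+\beta M\end{pmatrix}.$$

Their couplings satisfy $\rho\ge M/(1+M)$ and $\rho'\le\beta^{-2}$. Hence $1/g'\ge\tau(\beta)$, while $g\to1$ as $M\to\infty$, uniformly in $N$. Fix $M$ so large that $g/g'>t$. By Corollary 2.8, the feasible sets of these two-load grids are not $t$-close. Since $S_t$ preserves demands that are constant on each half, (3) fails for $\mathcal F$ and $\mathcal F'$.

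*Small sections are $\alpha$-close.* Choose $\varepsilon>0$ so small that

$$\sigma:=1-\beta^2\varepsilon-\beta^3\varepsilon^2>0,\qquad \beta/\sigma^2\le\alpha.$$

Put $\kappa:=\varepsilon^2/(2M)$, and restrict both grids to a set $K$ of $k\le\kappa n$ loads, so that $kr\le\varepsilon^2$. We use only that both matrices have unit diagonal and off-diagonal elements in $[r/\beta,\beta r]$, and that they agree up to the factor $\beta$. These facts are symmetric in the two grids, so it suffices to show $S_\alpha(\mathcal F_K)\subseteq\mathcal F_K'$.

Let $V>0$ be an operating point of $P\in\mathcal F_K$, with currents $x$. Put $a:=x^+$, $b:=x^-$, $B:=\mathbb 1^\top b$ and $E:=\mathbb 1+Zb$. Then $V=E-Za$, and $E_j\ge1+rB/\beta$ for every $j$. If $a_i>0$, then $a_i<E_i\le1+\beta rB\le\beta^2E_j$ for every $j$. Consequently,

$$\sum_{i\ne j}Z_{ji}a_i\le\beta^3\varepsilon^2E_j,\qquad \sum_{i\ne j}Z'_{ji}a_i\le\beta^3\varepsilon^2E_j. \tag{11}$$

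Obtain $\hat b$ from $b$ by setting all elements below $\varepsilon B/k$ to zero. This removes a total of at most $\varepsilon B$. In the second grid, draw the currents $x':=\sigma a-\beta\hat b$. Let $V':=\mathbb 1-Z'x'$, and note that $P':=[V']x'\in\mathcal F'_K$ by Proposition 2.2.

*Case (i): $a_j>0$.* We have

$$\beta(Z'\hat b)_j\ge(Z\hat b)_j\ge(Zb)_j-\beta r\varepsilon B\ge(Zb)_j-\beta^2\varepsilon E_j.$$

With (11), this gives $V_j'\ge\sigma(E_j-a_j)\ge\sigma V_j$. Hence $P_j'\ge\sigma^2P_j$.

*Case (ii): $\hat b_j>0$.* Here $rB\le krb_j/\varepsilon\le\varepsilon b_j$ and $E_j\ge1+b_j$, so

$$V_j'\le1+\beta b_j+\beta^2rB\le\beta(1+\beta\varepsilon)E_j\le\beta E_j/\sigma.$$

By (11), $V_j\ge\sigma E_j$. Hence $P_j'=-\beta b_jV_j'\ge\beta^2\sigma^{-2}P_j$.

At all remaining loads, $P_j'=0$ and $P_j\le0$. Therefore

$$P'/\beta\ge S_{\beta/\sigma^2}(P)\ge S_\alpha(P).$$

Convexity gives $P'/\beta\in\mathcal F_K'$, and Lemma 2.3 gives $S_\alpha(P)\in\mathcal F_K'$. □

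### B. Proofs concerning Section III-E

We use Warren's theorem [14] in the following form [15, Sec. 5]: $p$ real polynomials of degree at most $d$ in $v\le p$ variables take at most $(8edp/v)^v$ sign patterns in $\{-,0,+\}^p$.

*Proof of Theorem 3.7.* Fix $f\in(0,\frac14)$ so small that

$$T:=t^2(1-f)^{-2}<\tfrac{25}{16}(1-2f)^2. \tag{12}$$

*A large family of networks.* Let $n=2N$ and $s:=\lfloor fN/2\rfloor$. By Hoeffding's inequality for sampling without replacement [16], a random $s$-subset of $\{1,\dots,N\}$ meets a given $s$-subset in more than $fs$ elements with probability at most $e^{-f^2s/2}$. A maximal family $\mathcal A$ of $s$-subsets with pairwise intersections of size at most $fs$ therefore has at least $e^{f^2s/2}$ members.

For each $(A_1,\dots,A_N)\in\mathcal A^N$ we build a network whose loads are $N$ *feeders* and $N$ *terminals*. Its lines are as follows.

- Each feeder is joined to a unit source by the conductance $1$.
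- Consecutive feeders are joined by the conductance $\varepsilon$.
- Terminal $i$ is joined to each feeder in $A_i$ by the conductance $\varepsilon/s$.

We take $\varepsilon$ sufficiently small for the given $n$, and constants in $O(\varepsilon)$ may depend on $n$. At voltages in $(0,1]$, feeder $j$ receives the power $V_j(1-V_j)+O(\varepsilon)$. Terminal $i$ at voltage $u$ receives $\varepsilon u(\bar V_i-u)$, where $\bar V_i$ is the mean voltage of its feeders.

*No two of these networks have $T$-close sets $\mathcal F_+$.* Take two networks with $A_i\ne A_i'$. Let $P$ equal $\frac14$ at the feeders in $A_i$, $\frac\varepsilon4$ at terminal $i$, and zero elsewhere.

Suppose that $\theta P$ is feasible in the first network, with $\theta\ge\frac{16}{25}$. All currents are nonnegative, so all voltages lie in $(0,1]$. Terminal $i$ requires $\bar V_i^2\ge\theta$, so some feeder $j\in A_i$ has $V_j\ge\frac45$. This feeder receives at most $\frac4{25}+O(\varepsilon)$. Hence $\theta\le\frac{16}{25}+O(\varepsilon)$.

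In the second network, assign the voltage $\frac12$ to the feeders in $A_i$ and $1-f$ to the other feeders. Assign $\bar V_i/2$ to terminal $i$, and $\bar V_l$ to every other terminal $l$. Since $|A_i\cap A_i'|\le fs$, we have $\bar V_i\ge(1-f)^2\ge1-2f$. For small $\varepsilon$ the resulting demand is at least $(1-2f)^2P$, which is therefore feasible. The claim follows from (12).

*Distinct networks have distinguishable equivalents.* Let $r_j:=1$ for feeders and $r_j:=1/\varepsilon$ for terminals. In each network of the family, $[r]^{1/2}Y[r]^{1/2}\to I$ as $\varepsilon\to0$, so $R_{jj}/r_j\to1$. Let $R'$ be the per-unit matrix of a $t$-equivalent, restricted to the $n$ given loads. Comparing capacities and using (2), we find for small $\varepsilon$ that

$$r_j/2\le R'_{jj}\le2r_j,\qquad 0<R'_{ij}\le2r_j.$$

Define the *signature* of the equivalent as the list of signs of

$$R'_{ij}-\frac{\ell fr_j}{2n},\qquad 1\le i,j\le n,\quad 1\le\ell\le\lceil4n/f\rceil. \tag{13}$$

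If two equivalents with matrices $R'$ and $R''$ have the same signature, then

$$|R'_{ij}-R''_{ij}|\le fr_j/(2n)\le fR'_{jj}/n.$$

Since $R'_{jj}x_j\le\|R'x\|_\infty$ for $x\ge0$, their distance (9) is at most $f$. By Theorem 3.6, their nonnegative sections are $(1-f)^{-2}$-close. The networks they represent then have $T$-close sets $\mathcal F_+$, and so coincide. Choosing one equivalent for each network thus produces at least $e^{f^2sN/2}=e^{\Omega(n^2)}$ signatures.

*Counting.* Let $m$ be the least number such that every network in the family has a $t$-equivalent with at most $m$ lines. Each network is its own equivalent, so $m\le n^2$. Such an equivalent has at most $m+1$ nodes, so there are $e^{O(m\log n)}$ choices for its labelled graph and set of sources.

Fix one choice. There are at most $2m$ parameters, namely the conductances and the source voltages. By Cramer's rule, each $R'_{ij}=Z'_{ij}/(V_i^{*\prime}V_j^{*\prime})$ is a quotient of polynomials of degree $O(m)$ in these parameters, with positive denominator. The signature (13) is therefore a sign pattern of $\Theta(n^3)$ polynomials of degree $O(m)$. By Warren's theorem, there are $e^{O(m\log n)}$ such patterns.

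It follows that $e^{\Omega(n^2)}\le e^{O(m\log n)}$, with constants depending only on $f$. Hence $m\ge cn^2/\log n$. □
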